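# Risk-averse Multi-Armed Bandits with Aggregated Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We consider the bandit problem with the entropic risk criterion when each chosen arm is played $\ell$ times and only the total reward is reported. Totals rank the arms exactly as single rewards do, but they are much harder to learn from. For arms with a bounded density, a suboptimal arm generically costs a regret of order $\ell^{k-1}\log T$, where $k$ is the number of its moments needed to prove it suboptimal. We give the exact constant and an algorithm that attains it. For bounded rewards and $\ell=(\log T)^\beta$, the minimax regret is $T^{\max\{1/2,\,\beta/(1+\beta)\}+o(1)}$. It is sublinear if and only if $\ell=T^{o(1)}$.*

**Keywords:** Multi-armed bandits, entropic risk, aggregated feedback, mixability gap, moment problem.

## 1 Introduction

In a risk-averse bandit problem, the learner judges each arm by a criterion that is sensitive to bad outcomes. Maillard [16] proposed the entropic criterion $-\frac1\lambda\log\mathbb E e^{-\lambda X}$ and showed that his `RA-UCB` algorithm has logarithmic regret for it. This criterion is additive: its value on a sum of $\ell$ independent rewards from one arm is $\ell$ times its value on a single reward.

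Additivity suggests a question. Often the learner sees only totals, such as the quarterly result of a fund or the pooled outcome of a group of patients. The best arm is the same for totals as for single rewards, and `RA-UCB` can be run on totals without change. On the other hand, summation makes every distribution look Gaussian and hides the tails that the criterion is meant to detect. *How much does it cost to learn risk from totals?*

Risk-averse bandits have been studied for the mean-variance [20] and for general criteria [5], and asymptotically optimal strategies are now known in considerable generality [6]. In these works every reward is observed. Aggregated feedback has been studied for the mean [19]. In statistics, recovering a density from sums of a fixed number of copies is treated in [18, 10], and Duval [9] studies when a compound Poisson process sampled too sparsely can no longer be estimated. To our knowledge, the dependence of a risk-averse regret on the level of aggregation has not been determined.

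We borrow several ideas. Extremal Laplace transforms under moment constraints are classical [14, 11]. Bobkov, Chistyakov and Götze [3] showed that the relative entropy between a normalized sum and the Gaussian law is governed by the first cumulant at which they differ. Related results hold for Gaussian smoothing [7] and multi-reference alignment [1]. We need such an expansion between two convolution powers, with the second one minimized over a nonparametric class. Our worst-case bounds pair polynomial approximation with moment matching, as in [15].

Section 2 sets up the problem and introduces mixability gaps of higher order. Section 3 computes the information carried by one total (Proposition 1). Section 4 describes an algorithm, and Section 5 derives the optimal regret (Theorem 1). Section 6 treats the worst case (Theorem 2, Corollary 1). The lemmas are proved in the Appendix.

## 2 Setup and Notations

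Fix a level $\lambda>0$ and a known bound $B$. For a distribution $\nu$, let
$$\kappa(\nu)=-\frac1\lambda\log\mathbb E_\nu e^{-\lambda X},$$
which is written $\kappa_{-\lambda,\nu}$ in [16]. Let $\mathcal P$ be the set of distributions on $(-\infty,B]$ with $\kappa(\nu)>-\infty$. We write $\nu^{*\ell}$ for the $\ell$-fold convolution, so that $\kappa(\nu^{*\ell})=\ell\kappa(\nu)$, and $Pg$ for $\int g\,dP$.

For $r\le B$, let $\mathcal C_r=\{\rho\in\mathcal P:\kappa(\rho)\ge r\}$. This set is convex, and it is weakly closed by Fatou's lemma. Its members satisfy $\rho(X\le -x)\le e^{-\lambda(x+r)}$. Hence **$\mathcal C_r$ is weakly compact, and every moment is continuous on it.**

### 2.1 Regret with aggregated rewards

There are $A\ge2$ arms $\nu_1,\dots,\nu_A\in\mathcal P$. The $T=n\ell$ pulls are divided into $n$ periods. In period $t$ the learner chooses an arm $A_t$, which is pulled $\ell$ times. She observes only the total, whose law is $\nu_{A_t}^{*\ell}$.

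Let $N_{t,a}$ be the number of periods among the first $t$ given to arm $a$. Let $a^\star$ be an arm that attains $\kappa^\star=\max_a\kappa(\nu_a)$, and put $\Delta_a=\kappa^\star-\kappa(\nu_a)$. The risk-averse regret of [16] is
$$\overline{\mathfrak R}_T=\ell\sum_a\Delta_a\,\mathbb E[N_{n,a}].$$

A strategy is *uniformly good* on a class of problems if $\mathbb E[N_{n,a}]=o(n^\alpha)$ for every $\alpha>0$ and every suboptimal arm of every problem in the class. Suppose that the law $P$ of the totals of arm $a$ is replaced by $Q$, and let $\mathbb E'$ refer to the new problem. The change-of-measure inequality of [12] states that
$$\mathbb E[N_{n,a}]\,KL(P\|Q)\ge\Big(1-\frac{\mathbb E N_{n,a}}n\Big)\log\frac{n}{n-\mathbb E'N_{n,a}}-\log2 .$$
If $a$ is suboptimal, $\kappa(Q)>\ell\kappa^\star$, and both problems are in the class, a uniformly good strategy therefore obeys the Burnetas–Katehakis bound [4]
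$$\liminf_{n\to\infty}\frac{\mathbb E[N_{n,a}]}{\log n}\ge\frac1{KL(P\|Q)}.\tag{1}$$

### 2.2 Mixability gaps of higher order

The lower mixability gap of [16] is $\mathbb E_\nu X-\kappa(\nu)$. By Jensen's inequality, it is the most by which $\kappa(\nu)$ can be overestimated if one knows only the mean of $\nu$. We extend this reading to $k\ge0$ moments:
$$\bar\kappa_k(\nu)=\sup\big\{\kappa(\rho):\rho\in\mathcal P,\ \mathbb E_\rho X^j=\mathbb E_\nu X^j\text{ for }j\le k\big\},\qquad m^{(k)}_\nu=\bar\kappa_k(\nu)-\kappa(\nu).$$
Thus $\bar\kappa_0=B$, $\bar\kappa_1$ is the mean, and $m^{(1)}_\nu$ is the lower mixability gap.

These numbers are easy to compute. Suppose that $\nu$ has infinite support. For $k=2j-1$, let $\nu_{[k]}$ be its $j$-point Gauss quadrature. For $k=2j$, let $\nu_{[k]}$ be its Gauss–Radau quadrature, with $j$ nodes below $B$ and one at $B$. In both cases $\nu_{[k]}$ is a probability measure on $(-\infty,B]$ with the same first $k$ moments as $\nu$ (see [13]). The next lemma is a form of the Chebyshev–Markov bounds [14, 11].

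**Lemma 1.** *For every $\nu\in\mathcal P$, $m^{(k)}_\nu$ decreases to $0$. If $\nu$ has infinite support, the decrease is strict and $\bar\kappa_k(\nu)=\kappa(\nu_{[k]})$.*

The **order** of a suboptimal arm $a$ is the least integer $k_a$ such that $m^{(k_a)}_{\nu_a}<\Delta_a$. It is the number of moments of $\nu_a$ needed to prove that $\kappa(\nu_a)<\kappa^\star$.

**Example.** Let $\nu_a$ be uniform on $[-1,1]$, with $B=1$ and $\lambda=2$. Its gaps of orders $1,2,3,4$ are about $0.298,\ 0.097,\ 0.019,\ 0.004$. The values $\Delta_a=0.4,\ 0.2,\ 0.05,\ 0.01$ therefore give $k_a=1,2,3,4$. By Lemma 1, every order occurs as $\Delta_a$ varies.

### 2.3 The price for aggregation

Running `RA-UCB` on the totals treats their law as an arbitrary distribution on $(-\infty,\ell B]$. This is very costly when a suboptimal arm has mean above $\kappa^\star$, that is, when the arm is rejected only because of its risk.

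To see this, take $r$ strictly between $\kappa^\star$ and that mean, and let $S\sim P=\nu_a^{*\ell}$. Let $Q$ have density $\min\{1,e^{\lambda(s-\ell r)}\}$ with respect to $P$, with the missing mass added at $\ell B$. Then $\int e^{-\lambda s}dQ\le2e^{-\lambda\ell r}$, so $\kappa(Q)>\ell\kappa^\star$ for large $\ell$. For every $\theta>0$,
$$KL(P\|Q)\le\lambda\,\mathbb E(\ell r-S)^+\le\frac\lambda\theta\big(\mathbb E_{\nu_a}e^{\theta(r-X)}\big)^\ell,$$
and the last expectation is less than $1$ for small $\theta$. By (1), any strategy that is uniformly good over arbitrary laws of totals has $\liminf_T\overline{\mathfrak R}_T/\log T$ **exponentially large in $\ell$**.

**Contribution.** A learner who uses the fact that totals are sums can do much better. We show that the optimal factor is the integer power $\ell^{k_a-1}$, and we compute its coefficient. Since $k_a$ is unbounded as the gap closes, aggregation also changes the exponent of $T$ in the minimax regret, and we determine that exponent.

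## 3 The Information Carried by One Total

The counterpart of the quantity $\mathbf K$ of [16] is
$$\mathbf K_\ell(\nu,r)=\min_{\rho\in\mathcal C_r}KL(\nu^{*\ell}\|\rho^{*\ell}).$$
By compactness and lower semicontinuity of $KL$, the minimum is attained and is left-continuous in $r$. If $\kappa(\nu)<r$ it is positive, by additivity of $\kappa$. If $r<B$ it is finite, as one sees by mixing $\nu$ with $\delta_B$.

Let $\nu$ have mean $\mu$ and variance $\sigma^2$, and suppose that $\bar\kappa_k(\nu)<r<\bar\kappa_{k-1}(\nu)$. Define
$$\mathcal D=\{\rho\in\mathcal C_r:\mathbb E_\rho X^j=\mathbb E_\nu X^j\text{ for }j<k\},\qquad\Gamma=\min_{\rho\in\mathcal D}\big|\mathbb E_\rho X^k-\mathbb E_\nu X^k\big|.$$
The set $\mathcal D$ is nonempty, convex and compact, and $\Gamma>0$.

When $k=2$, the variances of the members of $\mathcal D$ form an interval that excludes $\sigma^2$. Moreover $\mathcal D$ contains $(1-\epsilon)\delta_\mu+\epsilon\nu$ for all small $\epsilon\ge0$. The interval is therefore $[0,s^2]$, with $s^2=\sigma^2-\Gamma>0$.

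**Proposition 1.** *Let $\nu\in\mathcal P$ have a bounded density, and let $\bar\kappa_k(\nu)<r<\bar\kappa_{k-1}(\nu)$. Then*
$$\lim_{\ell\to\infty}\ell^{k-2}\,\mathbf K_\ell(\nu,r)=c(\nu,r):=\begin{cases}\lambda(r-\mu)&\text{if }k=1,\\[4pt]\dfrac12\Big(\dfrac{\sigma^2}{s^2}-1-\log\dfrac{\sigma^2}{s^2}\Big)&\text{if }k=2,\\[8pt]\dfrac{\Gamma^2}{2\,k!\,\sigma^{2k}}&\text{if }k\ge3.\end{cases}\tag{2}$$
*The case $k=1$, and the bound $\liminf\ge c(\nu,r)$ for every $k$, hold without assuming a density.*

For $k=1$, the hardest alternative is almost deterministic and imitates $\nu$ through one large loss per period. For $k\ge2$, it copies as many moments of $\nu$ as it can, and the learner must detect the first moment that it fails to copy.

*Proof.* **The case $k=1$ (step 1).** For $\rho\in\mathcal C_r$, the variational formula for $KL$ gives
$$KL(\nu^{*\ell}\|\rho^{*\ell})\ge-\lambda\ell\mu-\log\mathbb E_{\rho^{*\ell}}e^{-\lambda X}\ge\lambda\ell(r-\mu).$$

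For the converse, fix $r'\in(r,B)$, and put $W=S-(\ell-1)r'$ with $S\sim\nu^{*\ell}$. The measure
$$\xi(dx)=e^{\lambda(x-B)}\,\mathbb I\{x\le B\}\,\mathbb P(W\in dx)$$
has mass at most $1$. Let $\rho=\omega\delta_{r'}+\epsilon\xi+\epsilon\nu$, where $\omega\in[1-2\epsilon,1]$ makes $\rho$ a probability measure. We have
$$\mathbb E_\rho e^{-\lambda X}\le e^{-\lambda r'}+\epsilon e^{-\lambda B}+\epsilon e^{-\lambda\kappa(\nu)},$$
so $\rho\in\mathcal C_r$ for all $\epsilon$ below a threshold that does not depend on $\ell$.

The measure $\rho^{*\ell}$ dominates both $\epsilon\omega^{\ell-1}\delta_{(\ell-1)r'}*\xi$ and $\epsilon^\ell\nu^{*\ell}$. Using the first on $\{W\le B\}$ and the second on $\{W>B\}$, we get
$$KL(\nu^{*\ell}\|\rho^{*\ell})\le\log\frac1\epsilon+\ell\log\frac1{1-2\epsilon}+\lambda\,\mathbb E(B-W)^++\ell\,\mathbb P(W>B)\log\frac1\epsilon .$$
Now $W/\ell\to\mu-r'<0$ in $L^1$. Divide by $\ell$, and let $\ell\to\infty$, then $\epsilon\to0$, then $r'\downarrow r$.

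**Lower bound for $k\ge2$ (step 2).** Let $\rho_\ell$ attain $\mathbf K_\ell=\mathbf K_\ell(\nu,r)$. We may assume that $\liminf\ell^{k-2}\mathbf K_\ell$ is finite. We work along a subsequence that realizes it and on which $\rho_\ell$ converges to some $\rho\in\mathcal C_r$.

Let $P_\ell$ and $Q_\ell$ be the laws of $(S-\ell\mu)/(\sigma\sqrt\ell)$ for $S\sim\nu^{*\ell}$ and $S\sim\rho_\ell^{*\ell}$. Writing $\gamma_j$ for the $j$-th cumulant, put
$$d_j=\gamma_j(Q_\ell)-\gamma_j(P_\ell)=\ell^{1-j/2}\sigma^{-j}\big(\gamma_j(\rho_\ell)-\gamma_j(\nu)\big).\tag{3}$$

The mean $d_1$ of $Q_\ell$ is bounded. Otherwise, since the variance of $Q_\ell$ is bounded, we would have $Q_\ell([-2,2])\to0$ along a subsequence. As $P_\ell([-2,2])\ge3/4$, this would force $\mathbf K_\ell\to\infty$ along it. So $\rho$ has mean $\mu$, and we may assume that $d_1\to z_0$.

The cumulants of order at least $3$ of both laws tend to $0$. Hence $P_\ell\to\mathcal N(0,1)$ and $Q_\ell\to\mathcal N(z_0,v)$, weakly and in all moments, where $v=\gamma_2(\rho)/\sigma^2$. By lower semicontinuity,
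$$\liminf\mathbf K_\ell\ge\frac12\Big(\frac{1+z_0^2}v-1+\log v\Big),$$
which is read as $+\infty$ if $v=0$. If $k=2$, then $\rho\in\mathcal D$, so $v\le s^2/\sigma^2<1$ and the bound follows.

If $k\ge3$, then $\mathbf K_\ell\to0$, which forces $z_0=0$ and $v=1$. As in the usual proof of Pinsker's inequality, the bound $x\log x-x+1\ge\frac{3(x-1)^2}{2(x+2)}$ and Cauchy–Schwarz give, for every polynomial $g$,
$$(Q_\ell g-P_\ell g)^2\le\tfrac23\,\mathbf K_\ell\,\big(P_\ell g^2+2Q_\ell g^2\big).\tag{4}$$
Taking $g(z)=z^j$ shows that the moments of $P_\ell$ and $Q_\ell$ differ by $O(\ell^{1-k/2})$. Cumulants are polynomials in the moments, so $d_j=O(\ell^{1-k/2})$ for $j\le k$. By (3), $\gamma_j(\rho)=\gamma_j(\nu)$ for $j<k$. Thus $\rho\in\mathcal D$, and $|\gamma_k(\rho)-\gamma_k(\nu)|\ge\Gamma$.

Now take for $g$ the Hermite polynomial $H_k$, whose second moment under $\mathcal N(0,1)$ is $k!$. For any $Z$ with finite moments, we have the formal identity
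$$\sum_j\frac{u^j}{j!}\,\mathbb EH_j(Z)=\exp\Big(\sum_j\frac{u^j}{j!}\gamma_j(Z)-\frac{u^2}2\Big).$$
It shows that $\mathbb EH_k(Z)-\gamma_k(Z)$ is a polynomial in $(\gamma_1,\gamma_2-1,\gamma_3,\dots,\gamma_{k-1})$ with no constant or linear term. These arguments tend to $0$ under both $P_\ell$ and $Q_\ell$, and they differ by $O(\ell^{1-k/2})$. Therefore
$$Q_\ell H_k-P_\ell H_k=d_k+o(\ell^{1-k/2}).$$
Inserting this in (4) gives $\liminf\ell^{k-2}\mathbf K_\ell\ge\Gamma^2/(2\,k!\,\sigma^{2k})$.

**Upper bound for $k\ge2$ (step 3).** The law that attains $\Gamma$ may be discrete, so we first smooth it.

**Lemma 2.** *For every $\rho_0\in\mathcal D$ there is $\rho\in\mathcal D$ whose $k$-th moment is arbitrarily close to that of $\rho_0$, which has a bounded density, and which satisfies $\rho\ge\eta\nu$ for some $\eta>0$.*

**Lemma 3.** *For such a $\rho$, the quantity $\ell^{k-2}KL(\nu^{*\ell}\|\rho^{*\ell})$ converges. The limit is $KL\big(\mathcal N(0,\sigma^2)\|\mathcal N(0,\gamma_2(\rho))\big)$ if $k=2$, and $(\gamma_k(\rho)-\gamma_k(\nu))^2/(2\,k!\,\sigma^{2k})$ if $k\ge3$.*

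On $\mathcal D$ we have $\gamma_k(\rho)-\gamma_k(\nu)=\mathbb E_\rho X^k-\mathbb E_\nu X^k$. Applying the two lemmas to a $\rho_0$ that attains $\Gamma$ completes the proof. $\square$

## 4 The Aggregated Upper Confidence Bound Algorithm

We modify the index of `RA-UCB` so that only convolution powers are considered as laws of the totals. The dual formula of [16] does not apply to this nonconvex class, so we compare distributions on a slowly refined partition.

For $N\ge1$, let $J_N=\lceil N^{1/4}\rceil$. Cut $(\ell B-J_N,\ell B]$ into $J_N^2$ intervals of length $1/J_N$, and add the cell $(-\infty,\ell B-J_N]$. Let $KL_N$ be the divergence between restrictions to this partition. Let $\hat P_{N,a}$ be the empirical law of the first $N$ totals of arm $a$.

The algorithm, which we call `Sum-UCB`, gives one period to each arm. After that it chooses $A_{t+1}\in\operatorname{argmax}_aU_t(a)$, where, with $N=N_{t,a}$,
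$$U_t(a)=\sup\Big\{\kappa(\rho):\rho\in\mathcal P,\ N\,KL_N(\hat P_{N,a}\|\rho^{*\ell})\le f(t)+(J_N^2+2)\log(N+1)\Big\}.\tag{5}$$
Here $f(t)=\log(1+t\log^2t)$ and $\sup\emptyset=-\infty$. The algorithm needs neither the horizon nor the orders of the arms.

## 5 Regret Analysis of the Sum-UCB Algorithm

We keep $\ell$ fixed and follow the usual pattern for indices of this type. If a suboptimal arm $a$ is chosen in period $t+1>A$, then $U_t(a^\star)<\kappa^\star$ or $U_t(a)\ge\kappa^\star$.

**The optimal arm (step 1).** An empirical law of $N$ points on $J_N^2+1$ cells takes at most $(N+1)^{J_N^2}$ values. The method of types [8, Section 2.1] therefore gives
$$\mathbb P\big(N\,KL_N(\hat P_{N,a^\star}\|\nu_{a^\star}^{*\ell})>x\big)\le(N+1)^{J_N^2}e^{-x}.$$
A union bound over $N$ yields $\mathbb P(U_t(a^\star)<\kappa^\star)\le e^{-f(t)}$, which is summable in $t$.

**A suboptimal arm (step 2).** Let $P=\nu_a^{*\ell}$, and fix $0<K<\mathbf K_\ell(\nu_a,\kappa^\star)$. By left-continuity, there are $r<\kappa^\star$ and $\eta>0$ with $\mathbf K_\ell(\nu_a,r)>K+3\eta$.

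The Donsker–Varadhan formula expresses $KL(P\|Q)$ as the supremum of $Pg-\log Qe^g$ over continuous, compactly supported $g$. Since $\mathcal C_r$ is compact, there is a finite set $\mathcal G$ of such functions with
$$\max_{g\in\mathcal G}\big(Pg-\log\rho^{*\ell}e^g\big)>K+3\eta\qquad\text{for all }\rho\in\mathcal C_r.$$

Let $E_N$ be the event that $\hat P_{N,a}g\ge Pg-\eta$ for all $g\in\mathcal G$. By Hoeffding's inequality, $\sum_N\mathbb P(E_N^c)<\infty$. For large $N$, each $g\in\mathcal G$ is uniformly within $\eta$ of a function that is constant on the cells. Using these functions in the variational formula for $KL_N$ shows that, on $E_N$,
$$KL_N(\hat P_{N,a}\|\rho^{*\ell})>K\qquad\text{for all }\rho\in\mathcal C_r .$$

If $U_t(a)\ge\kappa^\star$, then some $\rho\in\mathcal C_r$ satisfies the constraint in (5). For large $N=N_{t,a}$, either $E_N$ fails or $NK\le f(n)+o(N)$. Each value of $N$ accounts for at most one choice of arm $a$. Together with step 1, this gives
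$$\limsup_{n\to\infty}\mathbb E[N_{n,a}]/\log n\le1/K.$$
In particular, `Sum-UCB` is uniformly good on $\mathcal P^A$.

**The matching lower bound (step 3).** Let $\kappa^\star<B$, let $\rho$ attain $\mathbf K_\ell(\nu_a,\kappa^\star)$, and put $\rho'=(1-\epsilon)\rho+\epsilon\delta_B$. Then $\kappa(\rho')>\kappa^\star$ and $\rho'^{*\ell}\ge(1-\epsilon)^\ell\rho^{*\ell}$. Apply (1) with $Q=\rho'^{*\ell}$ and let $\epsilon\to0$. Every uniformly good strategy thus satisfies $\liminf_n\mathbb E[N_{n,a}]/\log n\ge1/\mathbf K_\ell(\nu_a,\kappa^\star)$.

Combining these steps with Proposition 1 gives our first main result.

**Theorem 1.** *Let $\nu_1,\dots,\nu_A\in\mathcal P$ with $\kappa^\star<B$. For every $\ell$, the regret of `Sum-UCB` satisfies*
$$\lim_{T\to\infty}\frac{\overline{\mathfrak R}_T}{\log T}=\mathbf C_\ell:=\sum_{a:\Delta_a>0}\frac{\ell\,\Delta_a}{\mathbf K_\ell(\nu_a,\kappa^\star)},$$
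*and every strategy that is uniformly good on $\mathcal P^A$ has $\liminf_T\overline{\mathfrak R}_T/\log T\ge\mathbf C_\ell$.*

*Suppose moreover that each suboptimal arm has a bounded density, and that $\Delta_a$ is not one of its mixability gaps $m^{(k)}_{\nu_a}$. Then, as $\ell\to\infty$,*
$$\mathbf C_\ell=(1+o(1))\sum_{a:\Delta_a>0}\frac{\Delta_a}{c(\nu_a,\kappa^\star)}\;\ell^{\,k_a-1},\tag{6}$$
*where $k_a$ is the order of arm $a$ and $c$ is given by (2).*

The lower mixability gap is therefore the threshold for the cost of aggregation. If $\Delta_a$ exceeds it, the coefficient of arm $a$ tends to the finite limit $\Delta_a/\big(\lambda(\Delta_a-m^{(1)}_{\nu_a})\big)$. Each mixability gap $m^{(k)}_{\nu_a}$, $k\ge1$, that lies above $\Delta_a$ costs one factor of $\ell$.

## 6 Worst-case Regret

We now let $\ell$ grow with $T$. Let $V(T,\ell)$ be the minimax value of $\overline{\mathfrak R}_T$ over all problems with $A$ arms supported on $[0,1]$. Below, $C$ denotes a constant that depends only on $\lambda$ and $A$. We put
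$$M_k=\big(k(k+\ell)\big)^k .$$
Let $D(P,Q)$ be the supremum distance between distribution functions, and let $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Two lemmas bound, from both sides, how well the law of a total determines $\kappa$.

**Lemma 4.** *For all $k,\ell\ge1$ and all laws $\nu,\rho$ on $[0,1]$,*
$$|\kappa(\nu)-\kappa(\rho)|\le(C/k)^k\Big(1+\ell\sqrt{M_k}\;D(\nu^{*\ell},\rho^{*\ell})\Big).$$

**Lemma 5.** *For all $k,\ell\ge1$ and $\epsilon\in(0,1]$, there are laws $\nu,\rho$ on $[0,1]$ with*
$$\kappa(\nu)-\kappa(\rho)\ge\epsilon\,(Ck)^{-k}\qquad\text{and}\qquad\mathsf h^2(\nu^{*\ell},\rho^{*\ell})\le\epsilon^2\ell^2/M_k .$$

**Upper bound (step 1).** Replace the index (5) by the supremum of $\kappa(\rho)$ over the laws $\rho$ on $[0,1]$ such that
$$D(\hat P_{N,a},\rho^{*\ell})\le\sqrt{\log(2T)/N}.$$
The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that $\mathbb P(D(\hat P_{N,a},\nu_a^{*\ell})>x)\le2e^{-2Nx^2}$. So, with probability at least $1-A/T$, each $\nu_a$ satisfies its constraint for all $N\le n$. On that event, Lemma 4 shows that an arm chosen when it already has $N\ge1$ periods satisfies
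$$\Delta_a\le U_t(a)-\kappa(\nu_a)\le(C/k)^k\Big(1+2\ell\sqrt{M_k\log(2T)/N}\Big).$$
The sum of $N^{-1/2}$ over these periods is at most $2\sqrt{An}$. Hence, for every $k$,
$$\overline{\mathfrak R}_T\le A(\ell+1)+(C/k)^k\Big(T+4\sqrt{A\ell^3\,T M_k\log(2T)}\Big).$$
Since $\sqrt{M_k}\ge k^k$, the first term can be absorbed by enlarging $C$.

**Lower bound (step 2).** Apply Lemma 5 with $\epsilon=\min\{1,\sqrt{M_k/(\ell T)}\}$, so that $\mathsf h^2\le1/n$. Put $\Delta=\kappa(\nu)-\kappa(\rho)$, and consider the two problems $(\nu,\rho,\rho,\dots)$ and $(\rho,\nu,\rho,\dots)$.

Whichever arm is chosen, the two laws of the next total have Hellinger affinity at least $1-1/(2n)$. By induction on the periods, the laws $\mathbb P,\mathbb P'$ of the whole history have affinity at least $(1-1/(2n))^n\ge1/2$. Cauchy–Schwarz then gives $\int\min(d\mathbb P,d\mathbb P')\ge1/8$.

Every pull is suboptimal by $\Delta$ in at least one of the two problems. The two regrets therefore sum to at least $T\Delta/8$. We have proved our second main result.

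**Theorem 2.** *For all $T=n\ell$ and all integers $k\ge1$,*
$$\Big(\frac1{Ck}\Big)^k\min\Big\{1,\sqrt{\frac{M_k}{\ell T}}\Big\}\ \le\ \frac{V(T,\ell)}T\ \le\ \Big(\frac Ck\Big)^k\Big(1+\sqrt{\frac{\ell^3M_k\log(2T)}T}\Big).$$

**Corollary 1.** *Let $T\to\infty$. If $\ell=(\log T)^{\beta+o(1)}$ for some $\beta\ge0$, then*
$$V(T,\ell)=T^{\max\left\{\frac12,\ \frac\beta{1+\beta}\right\}+o(1)}.$$
*In general, $V(T,\ell)=o(T)$ if and only if $\log\ell=o(\log T)$.*

*Proof.* For the first claim, take $k\sim\theta\log T/\log\log T$ and put $\theta_0=1/(1+\max\{1,\beta\})$. Then
$$C^k=T^{o(1)},\qquad k^k=T^{\theta+o(1)},\qquad M_k=T^{\theta/\theta_0+o(1)}.$$
With $\theta=\theta_0$, both sides of Theorem 2 equal $T^{-\theta_0+o(1)}$.

If $\log\ell=o(\log T)$, the upper bound gives $\limsup V/T\le(C/k)^k$ for every fixed $k$, so $V=o(T)$. If instead $\ell\ge T^\alpha$ along a subsequence, for some $\alpha>0$, fix $k\ge1+1/\alpha$. Then $M_k\ge\ell^k\ge\ell T$, so $V/T\ge(Ck)^{-k}$ along that subsequence. $\square$

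**Discussion.** For the mean criterion, a total is sub-Gaussian with variance proxy $\ell/4$. So `UCB` run on totals has regret $O(\sqrt{AT\log T}+A\ell)$, and periods as long as $\sqrt T$ are harmless. For the entropic criterion, periods of length $\log^2T$ already raise the exponent to $2/3$, and periods of length $T^\alpha$ make the regret linear. This holds for every fixed $\lambda>0$, however small.

The results have three limitations. First, for arms of order at least $2$ without a bounded density, we prove only the upper bound in (6). Second, we give no constant at the countably many values $\Delta_a=m^{(k)}_{\nu_a}$. Third, both indices require a nonconvex optimization, and we make no claim about computational efficiency.

## Conclusion

We have determined the cost of learning the entropic risk from sums of $\ell$ rewards. On a fixed problem, the cost is an integer power of $\ell$, found by comparing the gap of each arm with its mixability gaps of higher order. Ignoring that the observations are sums can make the cost exponential. In the worst case, the square-root exponent survives up to periods of about $\log T$ pulls, and it then rises continuously toward $1$.

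## A Mixability Gaps and Quadratures

*Proof of Lemma 1.* The sequence $\bar\kappa_k(\nu)$ is nonincreasing and at least $\kappa(\nu)$. Let $r$ be its limit. By compactness, each supremum is attained, at some $\rho_k\in\mathcal C_r$. Any limit point of $(\rho_k)$ lies in $\mathcal C_r$ and has all the moments of $\nu$. Since $\nu$ has a finite moment generating function near $0$, this limit point is $\nu$. Hence $r=\kappa(\nu)$.

Now let $\nu$ have infinite support, and let $x_1,\dots,x_j$ be the nodes of $\nu_{[k]}$ below $B$. Put
$$\pi_k(x)=\prod_i(x-x_i)^2\quad(k\text{ odd}),\qquad\pi_k(x)=(B-x)\prod_i(x-x_i)^2\quad(k\text{ even}).$$
This polynomial has degree $k+1$ and is nonnegative on $(-\infty,B]$. Let $p$ be the polynomial of degree at most $k$ that interpolates $e^{-\lambda x}$ at the zeros of $\pi_k$, counted with multiplicity. The remainder formula gives, for some real $\zeta_x$,
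$$e^{-\lambda x}-p(x)=\frac{\lambda^{k+1}e^{-\lambda\zeta_x}}{(k+1)!}\,\pi_k(x).$$
If $\rho\in\mathcal P$ has the first $k$ moments of $\nu$, it follows that
$$\mathbb E_\rho e^{-\lambda X}\ge\mathbb E_\rho\,p=\mathbb E_{\nu_{[k]}}p=\mathbb E_{\nu_{[k]}}e^{-\lambda X},$$
with equality only if $\mathbb E_\rho\pi_k=0$. Hence $\bar\kappa_k(\nu)=\kappa(\nu_{[k]})$. For $\rho=\nu_{[k+1]}$ we have $\mathbb E_\rho\pi_k=\mathbb E_\nu\pi_k>0$, so the decrease is strict. $\square$

## B Divergence between Convolution Powers

*Proof of Lemma 2.* Since $\kappa(\nu_{[k-1]})>r$, we may mix $\rho_0$ with a small amount of $\nu_{[k-1]}$ and assume that $\kappa(\rho_0)>r$. For small $\eta>0$, the law $\rho_1=(1-2\eta)\rho_0+2\eta\nu$ then lies in $\mathcal D$, has $\kappa(\rho_1)>r$, and has a $k$-th moment close to that of $\rho_0$.

Let $\rho^u$ be the law of $X-uU$, where $X\sim\rho_0$ and $U$ is independent and uniform on $[0,1]$. Its density is at most $1/u$. As $u\to0$, its moments and its value of $\kappa$ converge to those of $\rho_0$.

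Fix a bounded interval $I$ with $\nu(I)>0$, and set
$$\rho=(1-2\eta)\rho^u+2\eta\,(1+p_u\mathbb I_I)\,\nu .$$
Here $p_u$ is the polynomial of degree less than $k$ for which $\rho$ and $\rho_1$ have the same moments of orders $0,\dots,k-1$. The Gram matrix $(\int_Ix^{i+j}d\nu)_{0\le i,j<k}$ is invertible, so $p_u$ exists and tends to $0$ uniformly on $I$.

For small $u$, $\rho$ is therefore a probability measure with a bounded density, and $\rho\ge\eta\nu$. As $u\to0$, its $k$-th moment and its value of $\kappa$ converge to those of $\rho_1$. $\square$

*Proof of Lemma 3.* We use Petrov's local limit theorem, as stated in [3, Theorem 3.2 and (1.2)]. Consider a law with a bounded density and all moments finite, and let $\varphi$ be the standard normal density. For every $M$, the density of the standardized sum of $\ell$ copies equals
$$\varphi(z)\Big(1+\sum_{j=1}^M\ell^{-j/2}R_j(z)\Big)+o(\ell^{-M/2}),\tag{7}$$
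uniformly in $z$. Each $R_j$ is a polynomial that depends only on the standardized cumulants of orders $3,\dots,j+2$. The last of these enters only as the coefficient of $H_{j+2}/(j+2)!$.

Let $p,q$ be the densities of $(S-\ell\mu)/(\sigma\sqrt\ell)$ under $\nu^{*\ell}$ and $\rho^{*\ell}$. The divergence equals $\int q\,\psi(p/q)$, where $\psi(x)=x\log x-x+1\ge0$. Let $I_\ell=\{z:z^2\le L\log\ell\}$.

Both $\nu$ and $\rho$ have mean $\mu$ and a finite moment generating function near $0$. By Chernoff's bound, we can fix $L$ so that $p$ and $q$ give mass $O(\ell^{-k})$ to the complement of $I_\ell$. Since $p/q\le\eta^{-\ell}$, we have $q\psi(p/q)\le p\,\ell\log(1/\eta)+q$. The complement of $I_\ell$ thus contributes $O(\ell^{1-k})=o(\ell^{2-k})$.

On $I_\ell$, the limiting Gaussian densities are bounded below by a fixed power of $1/\ell$. For $M$ large enough, the remainder in (7) is therefore a relative error $O(\ell^{-k})$.

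If $k=2$, then uniformly on $I_\ell$, $p$ and $q$ are $1+o(1)$ times the densities of $\mathcal N(0,1)$ and $\mathcal N(0,\gamma_2(\rho)/\sigma^2)$. The integral over $I_\ell$ converges to the divergence between these two laws.

If $k\ge3$, the expansions of $p$ and $q$ share $R_1,\dots,R_{k-3}$. Put $d_k=\ell^{1-k/2}\sigma^{-k}(\gamma_k(\rho)-\gamma_k(\nu))$. Polynomials are bounded by powers of $\log\ell$ on $I_\ell$, so uniformly there
$$q=(1+o(1))\varphi,\qquad\frac pq-1=-\frac{d_k}{k!}H_k+o(\ell^{1-k/2})=o(1).$$
Since $\psi(1+x)\sim x^2/2$ as $x\to0$, the integral over $I_\ell$ equals $d_k^2/(2\,k!)+o(\ell^{2-k})$. $\square$

## C Recovering the Risk from the Law of a Total

*Proof of Lemma 4.* Let $\phi_\nu,\phi_\rho$ be the characteristic functions, and write $D=D(\nu^{*\ell},\rho^{*\ell})$. Put $\tau=\sqrt{k/(k+\ell)}$, and let $t\in[0,\tau]$. Then
$$|\phi_\nu(t)|\ge\mathbb E_\nu\cos\big(t(X-\tfrac12)\big)\ge\cos(t/2)\ge e^{-t^2/4},$$
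so $|\phi_\nu(t)|^\ell\ge e^{-k/4}$. Integration by parts on $[0,\ell]$ gives $|\phi_\nu(t)^\ell-\phi_\rho(t)^\ell|\le\ell D$. Hence
$$|(\phi_\rho/\phi_\nu)^\ell-1|\le\eta:=e^{k/4}\ell D\qquad\text{on }[0,\tau].$$

Suppose that $\eta\le1/2$. The ratio $\phi_\rho/\phi_\nu$ is continuous and equals $1$ at $0$, so it is the principal $\ell$-th root of its $\ell$-th power. That root is $2$-Lipschitz on $\{|z-1|\le1/2\}$, so $|\phi_\rho-\phi_\nu|\le2\eta$. If $\eta>1/2$, then $|\phi_\rho-\phi_\nu|\le2\le4\eta$. In both cases $\Phi=\phi_\nu-\phi_\rho$ satisfies $|\Phi|\le4\eta$ on $[0,\tau]$.

The function $\Phi$ is entire, and $|\Phi^{(k+1)}|\le2$ on the closed upper half-plane. Interpolate it at the points $j\tau/k$, $0\le j\le k$, and evaluate at $i\lambda$. By the Hermite–Genocchi formula, the interpolation error is at most $2(1+\lambda)^{k+1}/(k+1)!$. The moduli of the Lagrange weights sum to at most
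$$\sum_{j=0}^k\frac{(1+\lambda)^k(k/\tau)^k}{j!\,(k-j)!}\le\Big(\frac{2e(1+\lambda)}\tau\Big)^k=\Big(\frac{2e(1+\lambda)}k\Big)^k\sqrt{M_k}.$$
Thus $|\Phi(i\lambda)|\le(C/k)^k(1+\ell\sqrt{M_k}\,D)$.

Finally, $\Phi(i\lambda)=\mathbb E_\nu e^{-\lambda X}-\mathbb E_\rho e^{-\lambda X}$, and both expectations are at least $e^{-\lambda}$. So $|\kappa(\nu)-\kappa(\rho)|\le e^\lambda|\Phi(i\lambda)|/\lambda$. $\square$

*Proof of Lemma 5.* For laws on $[0,1]$ we have $\mathbb Ee^{-\lambda X}\le1$. Therefore
$$\lambda\big(\kappa(\nu)-\kappa(\rho)\big)\ge\mathbb E_\rho e^{-\lambda X}-\mathbb E_\nu e^{-\lambda X}\tag{8}$$
whenever the right side is nonnegative.

*The case $\ell\le2k$.* Let $\nu,\rho$ be Bernoulli with parameters $\frac12+u$ and $\frac12$, where $u=\epsilon/(2\sqrt{M_k})$. Then
$$\mathsf h^2(\nu^{*\ell},\rho^{*\ell})\le\ell\,\mathsf h^2(\nu,\rho)\le4\ell u^2\le\epsilon^2\ell^2/M_k.$$
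By (8), the gap is at least $u(1-e^{-\lambda})/\lambda$. This suffices, because $M_k\le(3k^2)^k$.

*The case $\ell>2k$.* Define the following functions on $[0,1]$, extended by zero:
$$p(x)=30x^2(1-x)^2,\qquad w(x)=\frac{\epsilon\,64^{-k}}{k!}\big(x(1-x)\big)^{k+2},\qquad q=p+w^{(k)}.$$
Leibniz's rule gives $q=p\,(1+\vartheta)$, where
$$\vartheta(x)=\frac{\epsilon\,64^{-k}}{30}\sum_{i=0}^k(-1)^{k-i}\binom{k+2}i\binom{k+2}{k-i}x^{k-i}(1-x)^i .$$
On $[0,1]$, both $|\vartheta|$ and $|\vartheta'|$ are at most $k\,64^{-k}4^{k+2}/30\le1/2$. Since $\int w^{(k)}=0$, both $p$ and $q$ are $C^1$ probability densities. The Fisher information $\int p'^2/p$ equals $40$, so that of $q$ is at most $2\cdot\frac32\cdot40+2=122$.

Let $\nu,\rho$ have densities $p,q$. Integrating by parts $k$ times, and then restricting to $[\frac14,\frac34]$, gives
$$\int e^{-\lambda x}(q-p)=\lambda^k\int e^{-\lambda x}w\ \ge\ \frac{\epsilon\,\lambda^ke^{-\lambda}\,64^{-k}}{2\,k!}\Big(\frac3{16}\Big)^{k+2}.$$
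With (8), this is the required gap.

To compare the totals, we replace the $\ell$ factors $p$ by $q$ one at a time. At each step we compare $G*p$ with $G*q$, where $G$ is a convolution of $\ell-1$ densities, each equal to $p$ or $q$. Write $G=G_1*\dots*G_k$, where each $G_i$ contains at least $\lfloor(\ell-1)/k\rfloor\ge\ell/(2k)$ factors. Stam's inequality (see [2]) states that the reciprocal of the Fisher information is superadditive under convolution. So each $G_i$ has Fisher information at most $244k/\ell$.

Now put one derivative on each block:
$$G*q-G*p=w*G_1'*\dots*G_k'.$$
Let $X_0\sim p$ and $X_i\sim G_i$ be independent, with sum $S$. As in the proof of Stam's inequality, the last identity can be written as a conditional expectation:
$$\frac{G*q-G*p}{G*p}(S)=\mathbb E\Big[\frac wp(X_0)\prod_{i=1}^k\frac{G_i'}{G_i}(X_i)\,\Big|\,S\Big].$$
We have $w/p\le\epsilon\,64^{-k}/k!$. Jensen's inequality and independence give
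$$\mathsf h^2(G*q,G*p)\le\chi^2(G*q\,\|\,G*p)\le\frac{\epsilon^2\,64^{-2k}}{k!^2}\Big(\frac{244k}\ell\Big)^k\le\frac{\epsilon^2}{M_k}.$$
The last step uses $k!\ge(k/e)^k$, $k+\ell\le\frac32\ell$ and $366e^2<64^2$. The triangle inequality for $\mathsf h$ over the $\ell$ replacements completes the proof. $\square$
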